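# Bandwidth Pricing in Ad Hoc Networks: How Many Relays Get Paid?

Claude

*Autonomous unpublished manuscript*

**Abstract— In the pricing scheme of Qiu and Marbach, users of an ad hoc network charge each other for relaying, and a user with spare capacity charges nothing. We ask how many users are paid in equilibrium. Suppose that every route uses at least $h$ nodes, that capacities are comparable and generic, and that marginal utilities are bounded and increase at a definite rate with independent random types of bounded density. We prove that, on every topology, the expected fraction of paid users is $O((\ln h/h)^{1/3})$. For types of bounded Fisher information it is $O((\ln h/h)^{1/2})$. Both bounds are tight, including the logarithms. The first is attained on a planar torus of $N$ users with random straight routes of length of order $\sqrt N$ and uniformly distributed utility weights, where the expected number of paid users is $\Theta(N^{5/6}(\ln N)^{1/3})$.**

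## I. Introduction

In an ad hoc network, the users who send traffic also own the resources that carry it. Qiu and Marbach [1] proposed to reward cooperation by letting each user sell its relay service. In the limit of very elastic demand, the equilibria of their scheme maximize social welfare, and a price is positive only at a user whose capacity is exhausted.

Their case study has a feature that calls for an explanation. In Table I of [1], only 7 of the 25 users have a positive price. The other 18 devote between 40% and 93% of their capacity to the traffic of others, and receive nothing for it. Since the prices are meant as an incentive, one would like to know whether this is an accident of the example. Could a better topology, or better balanced routes, spread the income over most users? Counting equations does not decide the question, because the model has as many flows as nodes. Indeed, with identical users there are networks with arbitrarily long routes in which everybody is paid.

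We show that this cannot happen once users differ at random. If routes are long, capacities are comparable and generic, and marginal utilities are bounded and independently perturbed, then almost all users relay for free. This holds for every choice of routes, and we determine the order of the largest possible paid fraction. The reason is that the number of paid users equals the total influence of the users on the prices of their own routes. When routes are long, the average node price is low, and low prices carry too little information to respond to many users.

The equilibrium prices are the shadow prices of Kelly *et al.* [2]. Later work on relay pricing treats the efficiency of strategic prices [3], and guarantees individual profits by adding interference prices [4]. Bottlenecks in random networks have been located by simulation [5], and counted by statistical physics methods in a transport model [6]. We know of no earlier bound that is sublinear in the number of users and holds for arbitrary routes.

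The closest mathematical work is on constrained regression. There, under Gaussian noise, Stein's identity expresses the expected dimension of the fitted face as a covariance [7], [8]. The law of the active set has also been found for special designs [9]. Our Lemma 2 is the nonlinear version of the trace formula behind [7], [8]. The random marking in Lemma 3 is in the spirit of Maurey's sampling argument [10], and the use of mutual information follows an idea from adaptive data analysis [11]. Lemma 5 adapts Janson's proof of his inequality [12], and the bounded density model comes from smoothed analysis [13]. Our contribution is the resulting bound, which is free of the topology, the network size and the curvature of the utilities, together with its matching lower bound.

Section II fixes the model, and Section III relates the number of paid users to price sensitivities. Sections IV and V prove the upper and lower bounds. Section VI treats a planar network. Section VII covers battery costs, proportional fairness and fractional matchings.

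## II. Pricing Model

### A. Equilibrium

There are $N$ users. User $n$ has capacity $C_n>0$ and sends at rate $x_n$ along a fixed route. Let $R_n$ consist of $n$ and the users who relay for it. Put $H(j)=\{n:j\in R_n\}$, and let $A_{jn}$ be $1$ if $j\in R_n$ and $0$ otherwise. User $j$ charges $\mu_j$ per unit of relayed traffic. Write
$$\pi_n=\sum_{j\in R_n}\mu_j .$$
This is what user $n$ pays its relays per unit, plus the opportunity cost of its own bandwidth.

Given utilities $U_n$, an *equilibrium* is a pair $x,\mu\ge0$ such that
$$Ax\le C,\qquad \mu_j=0\ \text{ if }(Ax)_j<C_j, \tag{1}$$
$$\partial_xU_n\le\pi_n\ \text{ at }x_n,\quad\text{with equality if }x_n>0. \tag{2}$$
These are the conditions of [1, Proposition 3], written as the optimality conditions for maximizing $\sum_nU_n$ subject to $Ax\le C$. At $x_n=C_n$ we use the left derivative. We study the equilibrium only, and not the process that reaches it.

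We call user $j$ *paid* if $\mu_j>0$, and let $K$ be the number of paid users. From (1),
$$\sum_j\mu_jC_j=\sum_n\pi_nx_n. \tag{3}$$

### B. User Utility Function

The utility of user $n$ is $U_n(x_n,\theta_n)$, where $\theta_n$ is its type. The types are independent, and $\theta_n$ has a density $f_n$ on $(0,1)$. Let $C_{\min}=\min_jC_j$.

*Assumption 1:* Each $U_n(x,t)$ is twice continuously differentiable on $[0,C_n]\times(0,1)$, with
$$\partial_x^2U_n<0,\qquad \partial_xU_n\le1,\qquad \partial_t\partial_xU_n\ge0 .$$
There is a constant $a>0$ such that $\partial_t\partial_xU_n\ge a$ whenever $x\le C_{\min}/2$.

The bound $1$ fixes the unit of money. Typical examples are the weighted utilities $t\,u_n(x)$ and the shifted utilities $u_n(x)+atx$.

We say that a density $f$ has Fisher information at most $J$ if, extended by zero, it is absolutely continuous on $\mathbb R$ and $\int_{\{f>0\}}(f')^2/f\le J$.

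### C. Capacities and Throughput

*Assumption 2:* The capacities are linearly independent over the rationals.

This is what we mean by generic capacities. It holds almost surely after any independent continuous perturbation, however small. Without it, two nodes that carry the same flows may split a price arbitrarily.

Our object of study is $\kappa=\mathbb E[K]/N$. We bound it in terms of any number $\rho\in(0,1]$ with
$$\mathbb E\sum_nx_n\le\rho\,NC_{\min}. \tag{4}$$
If $|R_n|\ge h$ for all $n$, then summing the capacity constraints gives $h\sum_nx_n\le\sum_jC_j$. So we may take $\rho=O(1/h)$ when the mean capacity is $O(C_{\min})$.

Put $\Lambda(z)=z\ln(e/z)$ for $0\le z\le1$, and $\Lambda(z)=1$ for $z>1$. This function is concave and nondecreasing, and it dominates the binary entropy on $[0,1]$.

### D. Results

Under Assumptions 1 and 2, we show that $\kappa=O(\Lambda(\rho)^{1/3})$ for bounded densities, and $\kappa=O(\Lambda(\rho)^{1/2})$ for bounded Fisher information (Proposition 1). The constants depend only on $a$ and on the bound for the densities or the information. Without Assumption 2, these bounds hold for an equilibrium with the fewest paid users.

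Both orders are attained for weighted utilities and nearly equal generic capacities, whenever the routes have equal length, balance the load and overlap little (Proposition 2). Random straight routes on a torus have these properties (Corollary 2).

## III. Price Sensitivity

Assumptions 1 and 2 are in force in this section. The first lemma is a standard regularity argument.

*Lemma 1:* The equilibrium is unique and locally Lipschitz in $\theta\in(0,1)^N$. If $F=\{n:x_n>0\}$ and $S=\{j:(Ax)_j=C_j\}$, then the submatrix $A_{SF}$ has independent rows.

*Proof:* Strict concavity gives a unique optimal $x$, and multipliers exist because the constraints are linear. If the rows of $A_{SF}$ were dependent, some nonzero rational vector $z$ would satisfy $z^TA_{SF}=0$. Then $z^TC_S=z^TA_{SF}x_F=0$, contrary to Assumption 2. Hence $\mu$, which vanishes off $S$, is determined by
$$A_{SF}^T\,\mu_S=\big(\partial_xU_n(x_n,\theta_n)\big)_{n\in F}. \tag{5}$$

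Let $x,x'$ be optimal for $\theta,\theta'$. Adding their optimality inequalities gives
$$\sum_n\big(\partial_xU_n(x_n,\theta_n)-\partial_xU_n(x'_n,\theta'_n)\big)(x_n-x'_n)\ge0 .$$
On a compact box of types the utilities are uniformly strongly concave, and $\partial_xU_n$ is Lipschitz. It follows that $x$ is locally Lipschitz.

Near a given $\theta$, the set $F$ can only grow and the set $S$ can only shrink. Thus (5) remains valid with the original sets $S$ and $F$, and $\mu$ is locally Lipschitz too. ■

Write $\partial_n$ for $\partial/\partial\theta_n$. The next lemma counts the paid users by adding up price sensitivities.

*Lemma 2:* There are measurable functions $\ell_n(\theta)\in[0,1]$, with $\ell_n=0$ if $x_n=0$, such that for almost every $\theta$,
$$\sum_n\ell_n=K,\qquad \partial_n\pi_n=\ell_n\,\partial_t\partial_xU_n(x_n,\theta_n).$$

*Proof:* Let $P$ be the set of paid users, and put $Q=A_{PF}$. By Lemma 1, $Q$ has rank $K$. Let $D$ be the diagonal matrix with entries $-1/\partial_x^2U_m$, $m\in F$. Then
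$$D^{1/2}Q^T(QDQ^T)^{-1}QD^{1/2}$$
is an orthogonal projection of rank $K$. Let $\ell_n$, $n\in F$, be its diagonal entries, and put $\ell_n=0$ off $F$. These numbers lie in $[0,1]$ and sum to $K$. (If $K=0$, all of them are zero.)

Consider the set of types that give a fixed pair $(P,F)$. On this set, $x$ vanishes off $F$, $\mu$ vanishes off $P$, $Qx_F=C_P$, and (2) holds with equality on $F$. A locally Lipschitz function has zero gradient almost everywhere on its zero set, so we may differentiate these equations.

For $n\in F$, with $b=\partial_t\partial_xU_n$ and $e_n$ the unit vector, we get
$$\partial_nx_F=D\big(be_n-Q^T\partial_n\mu_P\big),\qquad Q\,\partial_nx_F=0 .$$
Therefore $\partial_n\mu_P=b(QDQ^T)^{-1}QDe_n$, and $\partial_n\pi_n=e_n^TQ^T\partial_n\mu_P=b\,\ell_n$. For $n\notin F$, the term $be_n$ is absent, and $\partial_n\mu=0$. ■

In particular, $\pi_n$ is nondecreasing in $\theta_n$. Below, conditioning on $\theta_n=t$ means fixing $\theta_n$ and integrating over the other types. By Tonelli's theorem, the conditional means of $\pi_n$ and of $e^{-\pi_n/v}$ are locally absolutely continuous in $t$, and can be differentiated under the expectation.

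## IV. Upper Bound

### A. Information Carried by the Prices

Let $\bar\mu=\frac1N\mathbb E\sum_j\mu_j$. For $v>0$, define
$$g_{n,v}(t)=\mathbb E\big[e^{-\pi_n/v}\mid\theta_n=t\big],\qquad I_n(v)=\mathbb E\,\mathrm{kl}\big(g_{n,v}(\theta_n)\,\big\|\,\mathbb Eg_{n,v}(\theta_n)\big),$$
where $\mathrm{kl}$ is the binary relative entropy. We will use the elementary inequalities
$$\mathrm{kl}(g\|p)\ge2(g-p)^2,\qquad \mathrm{kl}(g\|p)\ge\frac{(g-p)^2}{2\max\{g,p\}} . \tag{6}$$
Both follow from $\partial_g^2\,\mathrm{kl}(g\|p)=1/(g(1-g))$.

*Lemma 3:* For every $v>0$, we have $\sum_nI_n(v)\le N\Lambda(\bar\mu/v)$.

*Proof:* Given $\theta$, mark the nodes independently, node $j$ with probability $1-e^{-\mu_j/v}$. Let $Z\in\{0,1\}^N$ record the marks, and let $B_n$ indicate that $R_n$ has no marked node. Then $\mathbb P(B_n=1\mid\theta)=e^{-\pi_n/v}$. Hence $I_n(v)$ is the mutual information $I(\theta_n;B_n)$.

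Each $B_n$ is a function of $Z$, and the types are independent. Therefore
$$\sum_nI(\theta_n;B_n)\le\sum_nI(\theta_n;Z)\le I(\theta;Z)\le\sum_j\mathrm{Entropy}(Z_j).$$
Since $\mathbb P(Z_j=1)\le\mathbb E\mu_j/v$, the last sum is at most $\sum_j\Lambda(\mathbb E\mu_j/v)$. Concavity of $\Lambda$ completes the proof. ■

The next lemma shows that a price which is often sensitive to a type must vary with that type.

*Lemma 4:* Let $\vartheta$ have density $f$ on $(0,1)$.

(a) Suppose that $f\le\bar f$, that $\varphi:(0,1)\to[0,1]$ is measurable, and that $G(t)=\int_0^t\varphi$. Then $(\mathbb E\varphi(\vartheta))^3\le12\bar f^2\operatorname{Var}G(\vartheta)$.

(b) Suppose that $f$ has Fisher information at most $J$, and that $G$ is bounded, monotone and locally absolutely continuous. Then $(\mathbb EG'(\vartheta))^2\le J\operatorname{Var}G(\vartheta)$.

*Proof:* (a) The map $G$ sends the measure $\varphi\,dt$ to Lebesgue measure on $[0,G(1)]$. So it sends $f\varphi\,dt$ to a measure of mass $w=\mathbb E\varphi(\vartheta)$ and density at most $\bar f$. Such a measure has second moment at least $w^3/(12\bar f^2)$ about any point. Since $\varphi\le1$, the law of $G(\vartheta)$ dominates this measure.

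(b) Integration by parts gives $\int G'f=-\int(G-\mathbb EG(\vartheta))f'$. Apply the Cauchy–Schwarz inequality. ■

### B. Number of Paid Users

*Proposition 1:* Let Assumptions 1 and 2 hold, let the routes be arbitrary, and let $\rho\in(0,1]$ satisfy (4).

(a) If $f_n\le\bar f$ for all $n$, then
$$\kappa\le2\rho+4\big(\bar f^2\Lambda(\rho)/a^2\big)^{1/3}.$$

(b) If every $f_n$ has Fisher information at most $J$, then
$$\kappa\le2\rho+2\big(J\Lambda(\rho)/a^2\big)^{1/2}.$$

Without Assumption 2, the same bounds hold when $K$ is the smallest number of paid users over all equilibria.

*Proof:* If $x_n>0$, then $\pi_n\le1$ by (2). So (3) and (4) give $\bar\mu\le\rho$. Define
$$\varphi_n(t)=\mathbb E\big[\ell_n\mathbf 1\{x_n\le C_{\min}/2\}\mid\theta_n=t\big],$$
and put $G_n(t)=\int_0^t\varphi_n$ and $\kappa_n=\mathbb E\varphi_n(\theta_n)$. In expectation, at most $2\rho N$ users have $x_n>C_{\min}/2$. By Lemma 2,
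$$\kappa\le2\rho+\frac1N\sum_n\kappa_n. \tag{7}$$

Whenever $\ell_n>0$, we have $e^{-\pi_n}\ge1/e$. Lemma 2 and Assumption 1 then give $-g_{n,1}'\ge(a/e)\varphi_n$. Thus every increment of $g_{n,1}$ is, in absolute value, at least $a/e$ times the corresponding increment of $G_n$. Recall that a variance is half the mean squared difference of two independent copies. Together with (6) and Lemma 3, this yields
$$\sum_n\operatorname{Var}G_n(\theta_n)\le\frac{e^2}{a^2}\sum_n\operatorname{Var}g_{n,1}(\theta_n)\le\frac{e^2}{2a^2}N\Lambda(\rho).$$

In case (a), Lemma 4 gives $\sum_n\kappa_n^3\le6e^2\bar f^2N\Lambda(\rho)/a^2$. In case (b), it gives $\sum_n\kappa_n^2\le e^2JN\Lambda(\rho)/(2a^2)$. Both bounds follow from (7) and Hölder's inequality, since $6e^2<4^3$ and $e^2/2<2^2$.

For general capacities, we may assume $\rho<1$. Take capacities $C^{(i)}\le C$ that satisfy Assumption 2 and tend to $C$. A paid node carries some active flow, so all prices are at most $1$. For fixed $\theta$, every limit point of the corresponding equilibria is an equilibrium for $C$. Hence the rates converge, and so does the expected throughput.

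A price that is positive at a limit point is eventually positive along the subsequence. So some equilibrium for $C$ has at most $\liminf_iK^{(i)}$ paid users. Fatou's lemma finishes the proof. ■

*Corollary 1:* Under Assumptions 1 and 2, suppose that $|R_n|\ge h\ge2$ for all $n$, and that the mean capacity is $O(C_{\min})$. For fixed $a$, we have $\kappa=O((\ln h/h)^{1/3})$ for uniformly bounded densities, and $\kappa=O((\ln h/h)^{1/2})$ for uniformly bounded Fisher information.

The variation among users cannot be dispensed with. Consider a ring with $R_n=\{n,\dots,n+h-1\}$ modulo $N$, where $h<N$ and $\gcd(h,N)=1$. The circulant matrix $A$ is then invertible. Give all users capacity $1$ and the same utility $u$, with $u'>0>u''$. The equilibrium is $x_n=1/h$ and $\mu_j=u'(1/h)/h$, so everybody is paid. This persists under small changes of the capacities, because $x=A^{-1}C$ and $\mu=(A^T)^{-1}(u'(x_n))_n$ remain positive.

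## V. Lower Bound

Put $\eta=h^{-2/5}$. We call the routes *$h$-spread* if, for all $n$ and $j$,
$$|R_n|=h,\qquad |H(j)|\le(1+\eta)h,\qquad \sum_m|R_n\cap R_m|^2\le h^{9/4}. \tag{8}$$

Fix $C_0>0$ and a twice continuously differentiable function $u$ on $[0,2C_0]$, with $u'(0)=1$ and $u'>0>u''$. Throughout this section we assume the following.

- The routes are $h$-spread.
- The utilities are $U_n(x,t)=t\,u(x)$.
- The capacities lie in $[C_0,(1+\eta)C_0]$ and satisfy Assumption 2.
- The types have a common density $f$, with distribution function $\Phi$.

Assumption 1 then holds with $a=u'(C_0)$. The phrase "for large $h$" refers to a threshold that depends only on $u$ and $C_0$.

### A. Test Prices

We first show that route prices are, on average, noticeably below the highest possible valuation. To do so, we construct prices that are higher at nodes used by many high types. The following tail bound controls their sums along a route.

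*Lemma 5:* Let $b_m$ be independent Bernoulli variables with mean $q$. Let $s>0$, and put $w_m=(1+sb_m)/(1+sq)$. For finite index sets $T_1,\dots,T_h$, put
$$X_j=\prod_{m\in T_j}w_m,\qquad Y=\frac1h\sum_jX_j,\qquad \Delta=\frac1{h^2}\sum_{j,k}\Big((1+s^2q)^{|T_j\cap T_k|}-1\Big).$$
Then $\mathbb P(Y\le1-\varepsilon)\le\exp(-\varepsilon^2/(2\Delta))$ for $\varepsilon>0$.

*Proof:* We have $\mathbb EX_j=1$. Weighting the probability measure by $X_j$ amounts to replacing $b_m$ by $\max\{b_m,b'_m\}$ for $m\in T_j$. Here the $b'_m$ are new independent Bernoulli variables with mean $sq/(1+sq)$. Let $Y^{(j)}$ be the value of $Y$ after this replacement.

Since $1+s\max\{b_m,b_m'\}\le(1+sb_m)(1+sb'_m)$, we get
$$\mathbb E[Y^{(j)}-Y\mid b]\le V_j:=\frac1h\sum_kX_k\Big((1+s^2q)^{|T_j\cap T_k|}-1\Big).$$

Let $M(t)=\mathbb Ee^{-tY}$ for $t\ge0$. The variable $V_j$ is increasing in $b$, and $e^{-tY}$ is decreasing in $b$. By Harris's inequality [14], an increasing and a decreasing function of independent variables have nonpositive covariance. Hence
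$$\mathbb E[X_je^{-tY}]=\mathbb Ee^{-tY^{(j)}}\ge\mathbb E\big[e^{-tY}(1-tV_j)\big]\ge M(t)(1-t\,\mathbb EV_j).$$
Averaging over $j$ gives $-M'(t)\ge M(t)(1-t\Delta)$. So $M(t)\le e^{-t+t^2\Delta/2}$. Now apply Markov's inequality to $e^{-tY}$ with $t=\varepsilon/\Delta$. ■

*Lemma 6:* Let $h^{-1/3}\le\delta\le1/2$, and suppose that $q=1-\Phi(1-\delta)$ satisfies
$$q\le\frac18,\qquad q\delta^2\le\frac{\ln h}{200h}.$$
Then $\frac1N\mathbb E\sum_n\pi_n\le1-\delta/3$ for large $h$.

*Proof:* Take $b_m=\mathbf 1\{\theta_m>1-\delta\}$ and $s=2\delta$, and let $w_m$ be as in Lemma 5. Define the test prices and their route sums by
$$\nu_j=\frac{1-\delta/2}{h}\prod_{m\in H(j)}w_m,\qquad p_n=\sum_{j\in R_n}\nu_j=(1-\delta/2)\,w_nY_n .$$
Here $Y_n$ is the variable of Lemma 5 for the sets $T_j=H(j)\setminus\{n\}$, $j\in R_n$.

These sets have size at most $2h$, and $(1+s^2q)^{2h}\le h^{1/25}$. By convexity,
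$$(1+s^2q)^c-1\le \frac{c}{2h}\,h^{1/25}\qquad\text{for }0\le c\le2h .$$
Moreover,
$$\sum_{j,k\in R_n}|T_j\cap T_k|\le\sum_m|R_n\cap R_m|^2\le h^{9/4}.$$
Thus $\Delta\le h^{-0.71}/2$, and Lemma 5 gives
$$\mathbb P(Y_n<1-\delta/4)\le\beta:=\exp\big(-h^{1/25}/16\big).$$

Suppose that $Y_n\ge1-\delta/4$. Since $sq\le\delta/4$, we have
$$p_n\ge(1-\delta/2)(1-\delta/4)^2(1+2\delta b_n)\ge(1-\delta)(1+2\delta b_n)\ge\theta_n .$$
So $\mathbb P(p_n<\theta_n)\le\beta$.

If $x_n>0$, then $\pi_n=\theta_nu'(x_n)\le\theta_n$. By (3) and $Ax\le C$,
$$C_0\sum_j\mu_j\le\sum_n\theta_nx_n\le\sum_j\nu_jC_j+\sum_nC_n\mathbf 1\{p_n<\theta_n\}.$$
Also, $\mathbb E\nu_j=(1-\delta/2)/h$ and $\sum_n\pi_n=\sum_j|H(j)|\mu_j$. It follows that
$$\frac1N\mathbb E\sum_n\pi_n\le(1+\eta)^2\big(1-\delta/2+h\beta\big).$$
Both $\eta$ and $h\beta$ are $o(h^{-1/3})$, which proves the claim. ■

### B. Tightness

A user of very high type faces a route price close to $1$. Together with Lemma 6, this forces route prices to respond to types.

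*Lemma 7:* In the situation of Lemma 6, suppose also that $f\ge\gamma\Phi$ on $(0,1-\delta/12]$, where $\gamma\delta^2\ge h^{-5/6}$. Then $\kappa\ge\gamma\delta/12$ for large $h$.

*Proof:* Put $t^*=1-\delta/12$, and define
$$\Pi(t)=\frac1N\sum_n\mathbb E[\pi_n\mid\theta_n=t],\qquad \varphi(t)=\frac1N\sum_n\mathbb E[\ell_n\mid\theta_n=t].$$
By Lemma 2, we have $0\le\Pi'\le\varphi$ and $\int\varphi f=\kappa$.

On the interval $W=[1-\delta/6,t^*]$ we have $\Phi\ge7/8$. So $W$ has probability at least $\gamma\delta/14$. Let $\chi=\max|u''|$. By (2), $\pi_n\ge\theta_n-\chi x_n$. Furthermore, $\frac1N\sum_nx_n\le2C_0/h$.

Condition each $\pi_n$ on $\theta_n\in W$, average over $n$, and use that $\Pi$ is nondecreasing. For large $h$, this gives
$$\Pi(t^*)\ge1-\frac\delta6-\frac{28\chi C_0}{h\gamma\delta}\ge1-\frac\delta4 .$$
By Lemma 6, $\int\Pi f\le1-\delta/3$. Therefore
$$\frac\delta{12}\le\int_0^{t^*}\big(\Pi(t^*)-\Pi(t)\big)f(t)\,dt=\int_0^{t^*}\Phi\,\Pi'\le\frac1\gamma\int_0^1\varphi f=\frac\kappa\gamma .$$
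This is the claimed bound. ■

*Proposition 2:* In the setting of this section, the following hold for large $h$, with constants that depend only on $u$ and $C_0$.

(a) If the types are uniform on $(0,1)$, then $\kappa=\Theta((\ln h/h)^{1/3})$.

(b) There is a density, depending only on $h$ and with Fisher information at most $1200$, for which $\kappa=\Theta((\ln h/h)^{1/2})$.

*Proof:* The upper bounds follow from Corollary 1. For (a), apply Lemma 7 with $\gamma=1$ and $q=\delta=(\ln h/(200h))^{1/3}$.

For (b), take $\delta=(\ln h/(24000h))^{1/4}$ and $f=\psi^2/\int_0^1\psi^2$, where
$$\psi(t)=t\big(1-t+\delta^{-1/2}\min\{1-t,\delta\}\big).$$
We have $t(1-t)\le\psi(t)\le\min\{2t,1\}$, so $1/30\le\int\psi^2\le1$. Also, $|\psi'|\le2+\delta^{-1/2}\mathbf 1\{t>1-\delta\}$. Hence the Fisher information, which equals $4\int(\psi')^2/\int\psi^2$, is at most $1200$.

On $(1-\delta,1)$ we have $\psi\le2\sqrt\delta$. So $q\le120\delta^2$, and the conditions of Lemma 6 hold for large $h$.

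For $t\le1-\delta/12$, we have $f(t)\ge\delta t^2/144$ and $\Phi(t)\le40t^3$. Thus Lemma 7 applies with $\gamma=\delta/5760$, and shows that $\kappa$ is at least a constant times $\delta^2$. ■

A paid user who relays nothing must have $x_n=C_n$, and there are at most $2N/h$ such users. So Proposition 2 also holds if we count only users with a positive relay income.

## VI. A Planar Network

Place $N=L^2$ users on the torus $\mathbb Z_L^2$, where each user can reach its eight neighbors. Put $h=\lfloor L/4\rfloor$. Each user $z$ independently picks $\xi$ uniformly among the $8h$ integer vectors with $\|\xi\|_\infty=h$. It sends to $z+\xi$ along the digital straight line
$$R_z=\{z+\sigma_\xi(i):0\le i<h\},\qquad \sigma_\xi(i)=\lfloor i\xi/h\rfloor ,$$
with rounding in each coordinate. Note that $\|\sigma_\xi(i)-\sigma_\xi(i')\|_\infty=|i-i'|$.

*Lemma 8:* These routes are $h$-spread with probability tending to $1$ as $L\to\infty$.

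*Proof:* We use two Chernoff bounds for a sum $X$ of independent indicators [15]:

- $\mathbb P(X\ge(1+\eta)\mathbb EX)\le e^{-\eta^2\mathbb EX/3}$ for $0<\eta\le1$;
- $\mathbb P(X\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EX$.

By translation invariance, $|H(j)|$ has mean $h$. So it exceeds $(1+\eta)h$ with probability at most $e^{-h^{1/5}/3}$.

Next, let $j,k$ be at distance $d$ in the maximum norm, with $1\le d<h$. Put $c_{jk}=|H(j)\cap H(k)|$. Then
$$\mathbb Ec_{jk}=\sum_{\substack{0\le i,i'<h\\|i-i'|=d}}\mathbb P\big(\sigma_\xi(i')-\sigma_\xi(i)=k-j\big).$$
Each event in this sum confines $\xi$ to a square of side $2h/d$. Such a square contains at most $12h/d$ of the $8h$ possible vectors. The sum has at most $2h$ terms, so $\mathbb Ec_{jk}\le3h/d$. Hence $c_{jk}\le18h/d+h^{1/5}$, except with probability $2^{-h^{1/5}}$.

There are only $O(h^4)$ pairs of nodes. So all these bounds hold simultaneously with probability tending to $1$. In that event, for every $n$,
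$$\sum_m|R_n\cap R_m|^2=\sum_{j,k\in R_n}c_{jk}\le2h^2+\sum_{d=1}^{h-1}2h\Big(\frac{18h}d+h^{1/5}\Big)=O(h^{11/5}).$$
This is at most $h^{9/4}$ for large $h$. ■

We now use the utility and capacity of the case study in [1], with random weights and slightly perturbed capacities.

*Corollary 2:* On this torus, let $U_n=\theta_n\ln(1+x_n)$, with independent uniform weights on $(0,1)$. Let the capacities lie in $[10,10(1+h^{-2/5})]$ and satisfy Assumption 2. With probability tending to $1$ over the choice of destinations, the expectation of $K$ over the weights is
$$\Theta\big(N^{5/6}(\ln N)^{1/3}\big).$$

This follows from Lemma 8 and Proposition 2(a). By Corollary 1, no other routes of at least this length can pay more of these users, apart from a constant factor.

## VII. Extensions

### A. Battery Cost

Let node $j$ incur a cost $c_j\ge0$ per unit of traffic, and write its price as $c_j+\mu_j$. The welfare problem of [1, Section VIII-A] replaces $U_n$ by $U_n-x_n\sum_{j\in R_n}c_j$. This change preserves Assumption 1. Proposition 1 therefore bounds the expected fraction of users whose price exceeds their battery cost.

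### B. Proportional Fairness

Bounded marginal utilities allow some users to be priced out. With logarithmic utilities everybody sends, but paid users remain rare.

*Proposition 3:* Let $U_n=(1+\theta_n)\ln x_n$, with independent types of Fisher information at most $J$. Let Assumption 2 hold, and let $\rho\in(0,1]$ satisfy (4). Then, for arbitrary routes,
$$\kappa\le23\sqrt{J\rho}\,\ln(e/\rho).$$

*Proof:* Rescale the rates so that $C_{\min}=1$. We have $\pi_nx_n=1+\theta_n$, so (3) gives $\sum_j\mu_j\le2N$. In particular, $\bar\mu\le2$, and the rates are bounded away from zero. Lemmas 1–3 therefore apply with the same proofs.

Lemma 2 now reads $\ell_n=(1+\theta_n)\,\partial_n\ln\pi_n$. As $0\le\ell_n\le1$, changing $\theta_n$ changes $\pi_n$ by a factor of at most $2$. Hence, for all $t$,
$$g_{n,v}(t)\le p_n(v):=\mathbb Ee^{-\pi_n/(2v)} .$$
The second inequality in (6) then gives $\operatorname{Var}g_{n,v}(\theta_n)\le2p_n(v)I_n(v)$.

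We have the identity
$$\partial_n\ln\pi_n=-\int_0^\infty\partial_n\big(e^{-\pi_n/v}\big)\frac{dv}v .$$
Take expectations and apply Lemma 4(b) for each $v$. Then average over $n$, using the Cauchy–Schwarz inequality and Lemma 3. With $p=\frac1N\sum_np_n$, we obtain
$$\kappa\le2\sqrt{2J}\int_0^\infty\sqrt{p(v)\Lambda(2/v)}\,\frac{dv}v .$$

Since $1/\pi_n\le x_n$, we have
$$\int_0^\infty p(v)\frac{dv}{v^2}=\frac2N\sum_n\mathbb E\frac1{\pi_n}\le2\rho .$$
A direct calculation gives $\int_0^{2/\rho}\Lambda(2/v)\,dv=1+\ln^2(e/\rho)$. By the Cauchy–Schwarz inequality, the range $v\le2/\rho$ contributes at most $2\sqrt\rho\ln(e/\rho)$ to the integral.

On the remaining range, use $p\le1$ and substitute $z=2/v$. Its contribution is at most
$$\int_0^\rho z^{-1/2}\ln(e/z)\,dz\le6\sqrt\rho\ln(e/\rho).$$
The claim follows because $16\sqrt2<23$. ■

### C. Fractional Matchings

The proof of Proposition 1 does not need the numbers of flows and nodes to be equal. It therefore gives a statement about arbitrary hypergraphs.

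*Corollary 3:* Let $A$ be an $N\times M$ zero-one matrix without zero columns. Let $\tau=\max\{\sum_nx_n:Ax\le\mathbf 1,\ x\ge0\}$ be its fractional matching number. Let $\theta_1,\dots,\theta_M$ be independent, with densities at most $\bar f$ on $(0,1)$. Then the largest support of a maximizer of $\theta^Tx$ over this polytope has expected size at most
$$4\big(\bar f^2M^2\,\tau\ln(eN/\tau)\big)^{1/3}.$$

*Proof:* Take $U_n=\theta_nx_n-\varepsilon x_n^2$ and generic capacities in $[1-\varepsilon,1]$. Here $\partial_t\partial_xU_n=1$ at all rates, so the term $2\rho$ in (7) is not needed. Also, $\sum_j\mu_j\le\tau/(1-\varepsilon)$.

Lemma 3 bounds the sum over the $M$ flows by $N\Lambda(\bar\mu)$. The proof of Proposition 1(a) then gives
$$\mathbb EK\le4\big(\bar f^2M^2N\Lambda(\bar\mu)\big)^{1/3}.$$
Let $\varepsilon\to0$, as at the end of that proof. The smallest support $P$ of an optimal dual solution $\mu$ then obeys the stated bound in expectation.

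If a maximizer has support $F$, complementary slackness gives $\theta_F=A_{PF}^T\mu_P$. When $|F|>|P|$, this places $\theta$ in one of finitely many proper subspaces, an event of probability zero. ■

## VIII. Conclusions

We have determined, up to a constant factor, the largest fraction of users that equilibrium prices can reward. For comparable generic capacities and random utilities as in Assumption 1 with bounded type densities, it is of order $(\ln h/h)^{1/3}$, where $h$ is the least route length. Straight routes on a torus attain this order. In such networks, equilibrium prices allocate bandwidth optimally, but leave almost every relay indifferent to forwarding.

Our constants are not optimized, and the lower bounds are asymptotic. We have not proved those bounds for exactly equal capacities, and we do not know whether the logarithmic factor in Proposition 3 is necessary.
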